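\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\umv}{\mathrm{umv}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\CRLB}{\mathrm{CRLB}}
\newcommand{\PCRLB}{\mathrm{PCRLB}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Explicit Cram\'er-Rao Lower Bound for Protecting Exogenous Inputs via Augmented Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
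\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Guo, Wang, Zhao and Zhang for the Cram\'er-Rao lower bound (CRLB) of the latest exogenous input of a linear Gaussian system. As in their work, the adversary holds $m\ge 2$ consecutive perturbed state estimates with a nonsingular joint covariance matrix, and the usual rank condition for unknown-input filtering is assumed. The bound is written as one unknown of four linear matrix equations, and two substitutions produce the formula. Neither partitioned inversion nor the Woodbury identity is used. With one inverse read as a pseudoinverse, the proof also covers a singular Fisher information matrix, which occurs at all but finitely many time steps. It follows that, for fixed $m$ and fixed dimensions, the CRLB itself can be updated in $\mathcal{O}(1)$ exact arithmetic operations per step. A building occupancy example illustrates the formula.
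\end{abstract}

\section{Introduction}

State estimates that are shared with a third party can reveal the inputs that drive a system. Estimates of the CO$_2$ level in a building, for instance, indicate how many people are inside. A common remedy is to add noise before release, with the amount chosen according to differential privacy \cite{LeNy} or to Fisher information \cite{Farokhi}.

Guo, Wang, Zhao and Zhang \cite{Guo} applied the second criterion to the unknown-input filter of Kitanidis \cite{Kitanidis}. Their central result \cite[Theorem 2]{Guo} expresses the Cram\'er-Rao lower bound (CRLB) of the latest input as
\[
\CRLB(\mb d_{k-1})=\big(\mb G_{k-1}^{\T}(\Sig_k+\mb A_k)^{-1}\mb G_{k-1}\big)^{-1},
\]
where $\Sig_k$ is the covariance matrix of the current perturbation and $\mb A_k$ is an explicit matrix not involving $\Sig_k$. Their noise design and algorithm are built on this formula. The proof in \cite{Guo}, which is the only one we know of, first unrolls the system and the filter over the whole history. It then inverts a partitioned covariance matrix, expands the four blocks of the Fisher information matrix, performs a second partitioned inversion, and regroups the result so that the Woodbury identity applies. The later paper \cite{GuoFusion} treats several sensors, but measures privacy by differential privacy.

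Closely related calculations appear in the theory of linear models. The matrix $\mb A_k$ has the form of the error covariance of Goldberger's best linear unbiased predictor \cite{Goldberger}, also called the universal kriging covariance. Bordering a covariance matrix with a design matrix is the basis of Rao's treatment of linear estimation \cite{Rao}. Dubrule \cite{Dubrule} and Ginsbourger and Sch\"arer \cite{Ginsbourger} obtained kriging errors from the inverse of this bordered matrix. Huai \cite{Huai} used partitioned inversion to find the covariance of parameters that enter only through new observations, when the old and new noises are uncorrelated.

In this paper, we apply Rao's bordered, or augmented, equations to the problem of \cite{Guo}. The device is classical, and the saving comes from the order of elimination. Expanding the Fisher information matrix spreads $\Sig_k$ over all four of its blocks, inside an inverse, and most of the work in \cite{Guo} goes into collecting it again. We eliminate the unknowns attached to the past first, so $\Sig_k$ stays in a single term throughout. The contributions are the following:
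\begin{itemize}
\item Theorem 2 of \cite{Guo} is proved from the system equations, under the same assumptions and with the same $\mb A_k$. The proof consists of one error recursion and two substitutions in a linear system.
\item The formula is extended to a singular Fisher information matrix. The inverses in the original statement exist for only finitely many $k$, whereas the extension holds as soon as the adversary's window is full.
\item The low-complexity lower bound and the relaxed noise design of \cite{Guo} are recovered as corollaries, the latter in closed form. For a fixed window length and fixed dimensions, the exact CRLB is also shown to have a time-independent arithmetic cost.
\end{itemize}
The differential privacy result \cite[Theorem 6]{Guo} does not depend on the formula and is not revisited.

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:crlb} contains the whole proof. Section \ref{sec:low} derives the corollaries, Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} concludes.

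\textit{Notations.} Bold lowercase and capital letters stand for vectors and matrices. We write $\mb I$ for an identity matrix and $\mb a_{i:j}$ for the column obtained by stacking $\mb a_i,\dots,\mb a_j$. The column space and the Moore--Penrose pseudoinverse of $\mb M$ are $\range(\mb M)$ and $\mb M^\dagger$. Symmetric matrices are compared in the positive semi-definite order. An empty product equals $\mb I$, and a term containing a block with no columns equals zero.

\section{Problem formulation}\label{sec:problem}

The system studied in \cite{Guo} is
\begin{equation}\label{eq:system}
\mb x_k=\mb F_{k-1}\mb x_{k-1}+\mb G_{k-1}\mb d_{k-1}+\mb w_{k-1},\qquad
\mb y_k=\mb H_k\mb x_k+\mb v_k,
\end{equation}
with state $\mb x_k\in\mathbb R^{n_x}$, measurement $\mb y_k\in\mathbb R^{n_y}$, and deterministic unknown input $\mb d_k\in\mathbb R^{n_d}$. The vectors $\mb x_0\sim\mathcal N(\bar{\mb x}_0,\mb P_0)$, $\mb w_k\sim\mathcal N(0,\mb Q_k)$ and $\mb v_k\sim\mathcal N(0,\mb R_k)$, $k\ge0$, are mutually independent, and $\mb R_k>0$. All parameters other than the inputs are known.

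\begin{assumption}\label{as:rank}
For every $k\ge1$, the matrices $\mb H_k\mb G_{k-1}$ and $\mb G_{k-1}$ have rank $n_d$.
\end{assumption}

\subsection{Unbiased minimum-variance state estimate}

The filter of \cite{Kitanidis} starts from $\xh_0^{\umv}=\bar{\mb x}_0+\mb K_0(\mb y_0-\mb H_0\bar{\mb x}_0)$, with a fixed gain $\mb K_0$, and proceeds by
\begin{equation}\label{eq:filter}
\xh_k^{\umv}=\mb D_k\xh_{k-1}^{\umv}+\mb K_k\mb y_k,\qquad
\mb D_k=(\mb I-\mb K_k\mb H_k)\mb F_{k-1}.
\end{equation}
Its gain is
\[
\mb K_k=\bar{\mb K}_k+(\mb I-\bar{\mb K}_k\mb H_k)\mb G_{k-1}
(\mb G_{k-1}^{\T}\mb H_k^{\T}\mb C_k^{-1}\mb H_k\mb G_{k-1})^{-1}
\mb G_{k-1}^{\T}\mb H_k^{\T}\mb C_k^{-1},
\]
where $\bar{\mb K}_k=\hat{\mb S}_k^-\mb H_k^{\T}\mb C_k^{-1}$ and $\mb C_k=\mb H_k\hat{\mb S}_k^-\mb H_k^{\T}+\mb R_k$. The prediction error covariance $\hat{\mb S}_k^-$ is computed from the known matrices alone. We use only that the gains are known matrices satisfying
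\begin{equation}\label{eq:KHG}
\mb K_k\mb H_k\mb G_{k-1}=\mb G_{k-1},\qquad k\ge1,
\end{equation}
which is seen by multiplying the expression for $\mb K_k$ by $\mb H_k\mb G_{k-1}$.

\subsection{Perturbed estimates and privacy level}

The released estimate is $\xh_k=\xh_k^{\umv}+\boldsymbol\alpha_k$. The perturbations $\boldsymbol\alpha_k\sim\mathcal N(0,\Sig_k)$ have known covariance matrices and are independent of one another, of $\mb x_0$, and of the system noises. Fix $m\ge2$ and $k\ge m-1$, and put $k'=k-m+1$. The adversary observes $\xh_{k':k}$, whose covariance matrix is
\begin{equation}\label{eq:P}
\hat{\mb P}_{k':k}=\begin{pmatrix}\mb P&\mb B\\ \mb B^{\T}&\hat{\mb P}_k^{\umv}+\Sig_k\end{pmatrix}.
\end{equation}
Here $\mb P=\Var(\xh_{k':k-1})$, $\mb B=\Cov(\xh_{k':k-1}^{\umv},\xh_k^{\umv})$ and $\hat{\mb P}_k^{\umv}=\Var(\xh_k^{\umv})$ do not involve $\Sig_k$. In \cite{Guo}, $\mb P$ and $\mb B$ are written $\hat{\mb P}_{k':k-1}$ and $\hat{\mb P}^{\umv}_{k':k-1,k}$.

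\begin{assumption}\label{as:pd}
$\hat{\mb P}_{k':k}>0$.
\end{assumption}

\begin{remark}
Assumption \ref{as:pd} is implicit in \cite{Guo}, where this matrix is inverted. It follows from the design constraint $\Sig_j\ge\sigma\mb I$, $\sigma>0$, imposed there.
\end{remark}

Let $\mb s$ be the score, that is, the gradient of the log-likelihood of $\xh_{k':k}$ with respect to $\mb d_{0:k-1}$. Let $\mathcal I=\Var(\mb s)$ be the Fisher information matrix, and let $\mb E=(0\ \ \mb I_{n_d})^{\T}$, so that $\mb d_{k-1}=\mb E^{\T}\mb d_{0:k-1}$. The bound considered in \cite{Guo} is $\mb E^{\T}\mathcal I^{-1}\mb E$. Equivalently,
\begin{equation}\label{eq:def}
\CRLB(\mb d_{k-1})=\mb E^{\T}\mb Y,\qquad\text{where}\quad\mathcal I\,\mb Y=\mb E.
\end{equation}

\begin{remark}
If $\mathcal I$ is singular but $\mathcal I\mb Y=\mb E$ is solvable, then $\mb E^{\T}\mb Y=\mb Y^{\T}\mathcal I\mb Y=\mb E^{\T}\mathcal I^\dagger\mb E$ for every solution. Thus \eqref{eq:def} is also the usual CRLB in the singular case \cite{Stoica}. Its meaning is unchanged: an unbiased estimator $\hat{\mb d}$ of $\mb d_{k-1}$ with finite variance has $\Cov(\mb s,\hat{\mb d})=\mb E$, so $\Var(\hat{\mb d})-\mb E^{\T}\mb Y=\Var(\hat{\mb d}-\mb Y^{\T}\mb s)\ge0$.
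\end{remark}

\section{Explicit expression for CRLB}\label{sec:crlb}

\textbf{\emph{1) Calculation for Fisher information matrix.}}
By \eqref{eq:system}, the coefficient of $\mb d_i$ in $\mb x_j$ is $\Ph_{j,i}=\mb F_{j-1}\cdots\mb F_{i+1}\mb G_i$ for $i<j$, and $\Ph_{j,i}=0$ for $i\ge j$. Let $\mb L_k$ have the blocks $\Ph_{j,i}$, $k'\le j\le k$, $0\le i\le k-1$. Separating its last block row and column gives
\begin{equation}\label{eq:L}
\mb L_k=\begin{pmatrix}\mb L_{11}&0\\ \mb L_{21}&\mb G_{k-1}\end{pmatrix},\qquad
\mb L_{21}=\begin{pmatrix}0&\mb F_{k-1}\end{pmatrix}\mb L_{11}.
\end{equation}

\begin{lemma}\label{lem:fisher}
Under Assumptions \ref{as:rank} and \ref{as:pd}, $\xh_{k':k}\sim\mathcal N(\mb L_k\mb d_{0:k-1}+\mb c_k,\hat{\mb P}_{k':k})$, where $\mb c_k$ and $\hat{\mb P}_{k':k}$ do not depend on the inputs, and $\mathcal I=\mb L_k^{\T}\hat{\mb P}_{k':k}^{-1}\mb L_k$.
\end{lemma}

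\textit{Proof.}
By \eqref{eq:system}--\eqref{eq:KHG}, the error $\mb e_j=\mb x_j-\xh_j^{\umv}$ obeys
\begin{equation}\label{eq:error}
\mb e_j=\mb D_j\mb e_{j-1}+(\mb I-\mb K_j\mb H_j)\mb w_{j-1}-\mb K_j\mb v_j.
\end{equation}
No input appears here or in $\mb e_0$. Hence $\xh_j=\mb x_j-\mb e_j+\boldsymbol\alpha_j$ equals $\sum_i\Ph_{j,i}\mb d_i$ plus a fixed affine function of $\mb x_0$ and the noises, which proves the first claim. The score is therefore $\mb s=\mb L_k^{\T}\hat{\mb P}_{k':k}^{-1}(\xh_{k':k}-\mb L_k\mb d_{0:k-1}-\mb c_k)$, and its covariance matrix is as stated. $\hfill\square$

\begin{remark}
In \cite{Guo}, $\mb L_k$ is defined as a product whose $(j,i)$ block is $\sum_{l=i+1}^{j}\mb D_j\cdots\mb D_{l+1}\mb K_l\mb H_l\Ph_{l,i}$. By \eqref{eq:filter} and \eqref{eq:KHG}, $\mb K_l\mb H_l\Ph_{l,i}=\Ph_{l,i}-\mb D_l\Ph_{l-1,i}$ for $l>i$. The sum thus telescopes to $\Ph_{j,i}$, and the two definitions agree.
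\end{remark}

\textbf{\emph{2) Calculation for CRLB.}}
Denote
\[
\mb J=\mb L_{11}^{\T}\mb P^{-1}\mb L_{11},\qquad
\mb N=\mb L_{21}-\mb B^{\T}\mb P^{-1}\mb L_{11}.
\]
When $\mathcal I$ and $\mb J$ are invertible, the following statement is Theorem 2 of \cite{Guo}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:rank} and \ref{as:pd} hold, with $m\ge2$ and $k\ge m-1$. Then $\mathcal I\mb Y=\mb E$ is solvable, and
\begin{equation}\label{eq:main}
\CRLB(\mb d_{k-1})=\big(\mb G_{k-1}^{\T}(\Sig_k+\mb A_k)^{-1}\mb G_{k-1}\big)^{-1},
\end{equation}
where
\begin{equation}\label{eq:A}
\mb A_k=\hat{\mb P}_k^{\umv}-\mb B^{\T}\mb P^{-1}\mb B+\mb N\mb J^\dagger\mb N^{\T}.
\end{equation}
\end{theorem}

\textit{Proof.}
Suppose first that $\mathcal I$ and $\mb J$ are invertible. Take $\mb Y$ as in \eqref{eq:def} and set $\mb Z=\hat{\mb P}_{k':k}^{-1}\mb L_k\mb Y$. By Lemma \ref{lem:fisher},
\begin{equation}\label{eq:aug}
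\hat{\mb P}_{k':k}\mb Z=\mb L_k\mb Y,\qquad \mb L_k^{\T}\mb Z=\mb E.
\end{equation}
Split $\mb Y$ and $\mb Z$ into upper and lower blocks according to \eqref{eq:L} and \eqref{eq:P}. Then $\CRLB(\mb d_{k-1})=\mb Y_2$, and \eqref{eq:aug} reads
\begin{subequations}
\begin{align}
\mb P\mb Z_1+\mb B\mb Z_2&=\mb L_{11}\mb Y_1,\label{eq:a}\\
\mb B^{\T}\mb Z_1+(\hat{\mb P}_k^{\umv}+\Sig_k)\mb Z_2&=\mb L_{21}\mb Y_1+\mb G_{k-1}\mb Y_2,\label{eq:b}\\
\mb L_{11}^{\T}\mb Z_1+\mb L_{21}^{\T}\mb Z_2&=0,\label{eq:c}\\
\mb G_{k-1}^{\T}\mb Z_2&=\mb I.\label{eq:d}
\end{align}
\end{subequations}
Substituting $\mb Z_1=\mb P^{-1}(\mb L_{11}\mb Y_1-\mb B\mb Z_2)$ from \eqref{eq:a} into \eqref{eq:c} and \eqref{eq:b} gives
\[
\mb J\mb Y_1=-\mb N^{\T}\mb Z_2,\qquad
(\Sig_k+\hat{\mb P}_k^{\umv}-\mb B^{\T}\mb P^{-1}\mb B)\mb Z_2-\mb N\mb Y_1=\mb G_{k-1}\mb Y_2.
\]
Since $\mb N=\mb N\mb J^\dagger\mb J$, the first equation gives $\mb N\mb Y_1=-\mb N\mb J^\dagger\mb N^{\T}\mb Z_2$, and the second becomes
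\begin{equation}\label{eq:reduced}
(\Sig_k+\mb A_k)\mb Z_2=\mb G_{k-1}\mb Y_2.
\end{equation}
By Assumption \ref{as:pd}, $\Sig_k+\mb A_k\ge\Var(\xh_k-\mb B^{\T}\mb P^{-1}\xh_{k':k-1})>0$. Hence \eqref{eq:d} and \eqref{eq:reduced} yield $\mb G_{k-1}^{\T}(\Sig_k+\mb A_k)^{-1}\mb G_{k-1}\mb Y_2=\mb I$, which is \eqref{eq:main}.

It remains to drop the invertibility of $\mathcal I$ and $\mb J$. It was used only for the following two facts, which hold in general by \eqref{eq:L}.
\begin{itemize}
\item \emph{$\mb N=\mb N\mb J^\dagger\mb J$.} If $\mb J\mb a=0$, then $\mb L_{11}\mb a=0$, so $\mb L_{21}\mb a=0$ and $\mb N\mb a=0$. Apply this to the columns of $\mb I-\mb J^\dagger\mb J$.
\item \emph{$\mb Y$ exists.} A vector $(\mb a^{\T},\mb b^{\T})^{\T}\in\ker\mathcal I=\ker\mb L_k$ has $\mb L_{11}\mb a=0$, so $\mb L_{21}\mb a=0$, $\mb G_{k-1}\mb b=0$, and $\mb b=0$. Thus $\range(\mb E)\subseteq(\ker\mathcal I)^\perp=\range(\mathcal I)$. $\hfill\square$
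\end{itemize}

\begin{remark}
The auxiliary unknown $\mb Z$ holds the adversary's optimal weights. By \eqref{eq:aug}, the estimator $\mb Z^{\T}(\xh_{k':k}-\mb c_k)$ has mean $\mb d_{k-1}$ and covariance matrix $\mb Z^{\T}\mb L_k\mb Y=\mb E^{\T}\mb Y$, so it attains the bound.
\end{remark}

\begin{remark}\label{rem:singular}
The inputs $\mb d_0,\dots,\mb d_{k'-1}$ affect the window only through the mean of $\mb x_{k'}\in\mathbb R^{n_x}$. Their $k'n_d$ columns in $\mb L_k$ therefore have rank at most $n_x$. Consequently, both $\mathcal I$ and $\mb J$ are singular whenever $(k-m+1)n_d>n_x$, and the pseudoinverse in \eqref{eq:A} is needed for all large $k$.
\end{remark}

\section{Privacy-preserving state estimation with low complexity}\label{sec:low}

This section derives two consequences of Theorem \ref{thm:main}. Assumptions \ref{as:rank} and \ref{as:pd} remain in force, and $k\ge m\ge2$. To avoid matrices of growing size, \cite{Guo} uses a pseudo-CRLB (PCRLB), obtained by keeping only the last $mn_d$ columns of $\mb L_k$ in the Fisher information matrix. The truncated matrix still has the form \eqref{eq:L}, with $\mb L_{11}$ replaced by the matrix $\tilde{\mb L}_{11}$ of its last $(m-1)n_d$ columns. The proof of Theorem \ref{thm:main} therefore shows that $\PCRLB(\mb d_{k-1})$ is given by \eqref{eq:main} with the corresponding matrix $\tilde{\mb A}_k$ in place of $\mb A_k$.

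\textbf{\emph{1) Computational complexity.}}
The inequality and the cost of the PCRLB below are due to \cite[Proposition 3 and Theorem 4]{Guo}. The cost given there for the exact CRLB is $\mathcal O(k^3)$.

\begin{corollary}\label{cor:cost}
We have $\PCRLB(\mb d_{k-1})\le\CRLB(\mb d_{k-1})$. For fixed $m$, $n_x$, $n_y$ and $n_d$, both bounds can be computed recursively in $\mathcal O(1)$ exact arithmetic operations per time step.
\end{corollary}

\textit{Proof.}
Put $\mb W=(0\ \ \mb F_{k-1})-\mb B^{\T}\mb P^{-1}$. Then $\mb N=\mb W\mb L_{11}$, and
\begin{equation}\label{eq:proj}
\mb N\mb J^\dagger\mb N^{\T}=\mb W\mb P^{1/2}\,\boldsymbol\Pi\,\mb P^{1/2}\mb W^{\T},
\end{equation}
where $\boldsymbol\Pi$ is the orthogonal projector onto $\range(\mb P^{-1/2}\mb L_{11})$. Thus $\mb A_k$ depends on $\mb L_{11}$ only through its column space, and is monotone in that space. This gives $\tilde{\mb A}_k\le\mb A_k$, and hence the inequality.

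The first $k'$ block columns of $\mb L_{11}$ equal $\mb T\mb U$, where $\mb T$ stacks the products $\mb F_{j-1}\cdots\mb F_{k'}$, $k'\le j\le k-1$, and $\mb U=(\Ph_{k',0}\ \cdots\ \Ph_{k',k'-1})$. The reachability Gramian $\Gam_{k'}=\mb U\mb U^{\T}$ has the same column space as $\mb U$ and is generated by
\[
\Gam_0=0,\qquad\Gam_{j+1}=\mb F_j\Gam_j\mb F_j^{\T}+\mb G_j\mb G_j^{\T}.
\]
Replacing $\mb T\mb U$ by $\mb T\Gam_{k'}$ leaves \eqref{eq:proj} unchanged and reduces $\mb L_{11}$ to $n_x+(m-2)n_d$ columns.

It remains to update \eqref{eq:P}. Let $\boldsymbol\eta_j=(\mb x_j^{\T},\mb e_j^{\T})^{\T}$. By \eqref{eq:system} and \eqref{eq:error}, the vector $\boldsymbol\eta_j-\text{block-diag}(\mb F_{j-1},\mb D_j)\boldsymbol\eta_{j-1}$ has a known covariance matrix and is independent of $\boldsymbol\eta_{0:j-1}$. So the covariances among the last $m$ of the $\boldsymbol\eta_j$ are updated by a fixed number of products of matrices of fixed size. They determine \eqref{eq:P}, because $\xh_j=\mb x_j-\mb e_j+\boldsymbol\alpha_j$. $\hfill\square$

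\textbf{\emph{2) Relaxed solution.}}
Given $\sigma>0$ and a privacy level $\gamma$, the relaxation in \cite[Theorem 5]{Guo} adds to $\sigma\mb I$ a positive semi-definite matrix with column space in $\range(\mb G_{k-1})$. In the present notation, it is the problem
\begin{equation}\label{eq:relaxed}
\min_{\Om\ge0}\ \tr(\Sig_k)\quad\text{s.t.}\quad
\Sig_k=\sigma\mb I+\mb G_{k-1}\Om\mb G_{k-1}^{\T},\quad
\tr\big(\PCRLB(\mb d_{k-1})\big)\ge\gamma,
\end{equation}
which is solved there by semi-definite programming.

\begin{corollary}
Let $\gamma_0$ be the trace of the PCRLB at $\Sig_k=\sigma\mb I$, and let $\mb u$ be a unit eigenvector for the least eigenvalue $\lambda$ of $\mb G_{k-1}^{\T}\mb G_{k-1}$. Then $\Om=\max\{\gamma-\gamma_0,0\}\,\mb u\mb u^{\T}$ solves \eqref{eq:relaxed}.
\end{corollary}

\textit{Proof.}
Let $\mb Y_2,\mb Z_2$ satisfy \eqref{eq:d} and \eqref{eq:reduced} for $\Sig_k=\sigma\mb I$, with $\tilde{\mb A}_k$ in place of $\mb A_k$. After $\mb G_{k-1}\Om\mb G_{k-1}^{\T}$ is added to $\Sig_k$, these equations are satisfied by $\mb Y_2+\Om$ and the same $\mb Z_2$. Hence the PCRLB increases by exactly $\Om$, and the constraint is $\tr(\Om)\ge\gamma-\gamma_0$. The objective is at least $\sigma n_x+\lambda\,\tr(\Om)$, with equality for nonnegative multiples of $\mb u\mb u^{\T}$. $\hfill\square$

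\section{Example}\label{sec:example}

The building occupancy model in \cite{Guo} is the scalar system $x_k=ax_{k-1}+bd_{k-1}+w_{k-1}$, $y_k=x_k+v_k$, with $b\ne0$ and $m=2$. By Remark \ref{rem:singular}, its Fisher information matrix is singular for every $k\ge3$. Equation \eqref{eq:KHG} forces $\hat x_j^{\umv}=y_j$ for $j\ge1$. For $k\ge2$, $\mb L_{11}$ is a nonzero row, so $\boldsymbol\Pi=1$ in \eqref{eq:proj} and
\[
A_k=\hat P_k^{\umv}-\frac{B^2}{P}+\Big(a-\frac BP\Big)^2P
=\Var(\hat x_k^{\umv}-a\hat x_{k-1}).
\]
Theorem \ref{thm:main} then gives
\[
\CRLB(d_{k-1})=\frac{\Sigma_k+Q_{k-1}+R_k+a^2(R_{k-1}+\Sigma_{k-1})}{b^2},\qquad k\ge2.
\]
This is the variance of the unbiased estimator $(\hat x_k-a\hat x_{k-1})/b$, which is therefore the best unbiased estimator available to an adversary holding two estimates.

\section{Conclusion}\label{sec:conclusion}

We have derived the explicit CRLB of \cite{Guo} by eliminating the past from the augmented equations of a linear model. Under the same rank and covariance assumptions, the argument also covers a singular Fisher information matrix, and it leads to an exact recursion of constant arithmetic cost for a fixed window and fixed dimensions. That recursion involves the column space of a Gramian, and its behavior in floating-point arithmetic remains to be studied.

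\end{document}
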